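# Impact of Stale Prices on Real-Time Pricing: Three Resilience Thresholds for Linearized Markets with $n$ Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-time pricing (RTP) closes a feedback loop between prices and demand. An adversary who cannot forge prices can still disturb this loop by feeding meters old ones. Tan et al. showed that, in a linearized market with one price, a constant delay cannot destabilize their pricing algorithm unless it reaches more than half of the consumers.

This paper determines how much of the market's price response may be compromised when a message carries $n$ prices and lags vary without bound across meters and time. The operator may use any pricing scheme, provided that it clears the market whenever the compromised meters freeze. Over linearized markets without price caps, the worst-case threshold is

- exactly $1/2$ if messages can only be blocked;
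- $\Theta(1/\log n)$ if they can be delayed but not reordered;
- exactly $1/(1+\Pi_n)=\Theta(1/\sqrt n)$ if they can be replayed.

Here $\Pi_n$ is the maximal projection constant of $n$-dimensional real normed spaces. The replay threshold is $3/7$ for two prices and $3/17$ for twenty-three. The orders $1/\log n$ and $1/\sqrt n$ also hold globally in nonlinear markets with bounded slopes. The vector form of the algorithm of Tan et al. attains all these guarantees.

## 1. Introduction

Under RTP, an operator adjusts prices according to the observed imbalance between supply and demand. Corrupted prices change demand, and hence the prices announced next. Tan, Badrinath Krishna, Yau and Kalbarczyk [1] asked how widely the price signals must be compromised before this loop becomes unstable. For delay attacks their answer was more than half of the consumers.

That answer concerns a single price, a constant lag, and one linear algorithm. Yet dynamic tariffs are meant to move load between hours or locations, so a message may contain many prices, to which consumers respond in different ways. An adversary has no reason to keep her lag constant, and an operator is free to choose a better algorithm. Load shifting, nonlinearity, and attacks that are not linear time-invariant (LTI) are all listed as open in [1].

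The operator must also decide which protection to deploy.

- With signatures alone, the adversary can **replay** any earlier message.
- If meters also check sequence numbers, she can **delay** messages but cannot reorder them.
- If meters check timestamps against a trusted clock, she can only **block** messages.

We determine what each protection is worth. With one price, all three tolerate a compromised share of one half. With $n$ prices, in the worst case over linearized markets, the tolerable shares are $1/(1+\Pi_n)$, $\Theta(1/\log n)$ and $1/2$, respectively (Theorem 1). LTI analysis cannot detect this separation, because constant lags are harmless below one half in every dimension (Section 6.1).

The upper bounds apply to nonlinear, adaptive and randomized schemes, even ones that know which meters are compromised. Above these bounds, in a suitable market, an adversary with unbounded lags forces either unbounded prices or a permanent imbalance. Against the algorithm of [1], a periodic attack with bounded lags is enough. The lower bounds are attained by that same algorithm with a suitable gain. In this worst-case sense, redesigning the pricing algorithm gains at most a constant factor, whereas sequence numbers gain a factor of order $\sqrt n/\log n$.

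Section 2 covers earlier work. Sections 3 and 4 set up the market and the pricing problem. Section 5 states and proves the thresholds. Section 6 compares constant and periodic lags, and Section 7 concludes. The Appendix proves the inequality behind the logarithmic bound.

## 2. Related Work

Roozbehani et al. [2] analyzed the volatility of the RTP loop without attacks. The closest work to ours is [1], whose market model and algorithm we extend to vectors. Giraldo et al. [3] studied arbitrary additive perturbations of a single price through sensitivity functions, and proposed filters, observers and detectors. Stoll et al. [4] analyzed delay attacks on the German smart metering infrastructure. These studies do not give a threshold valid for all pricing schemes, nor its dependence on the number of prices.

Iterations with stale data are classical in numerical analysis; see [6] for a recent account. Chazan and Miranker [5] showed that convergence under arbitrary delays is governed by the entrywise absolute value of the iteration matrix. Our replay analysis adapts their idea. We identify its worst case over markets through a formula of Chalmers and Lewicki [7], and take the known values of $\Pi_n$ from [8].

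The criterion of [5] takes no advantage of in-order delivery, so delay attacks need another tool. We use a seminorm from the real interpolation scale between bounded variation and the supremum norm, studied by Bergh and Peetre [11] and by Pisier and Xu [12]. The greedy decomposition in the Appendix is a standard device for functions of bounded $p$-variation (see [13]). The logarithm, and the Hilbert-type kernel that shows it is necessary, are modeled on the Rademacher–Menshov theorem and Menshov's example [14]. What is new is the inequality for sums of separately time-changed responses (Lemma 1), the matching attack, and the resulting thresholds.

## 3. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order.

| Symbol | Definition |
|---|---|
| $\lambda_k,\ b_k,\ e_k\in\mathbb R^n$ | prices, baseline demand and scheduling error in period $k\ge0$ |
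| $C,\ C'$ | all consumers, compromised consumers |
| $\sigma_j(k)$ | period whose prices meter $j$ applies in period $k$ |
| $\rho,\ \eta$ | bound on the compromised share, pricing gain |
| $\theta,\ \alpha$ | $\rho/(1-\rho)$ and $2\eta(1-\rho)$ |

### 3.1 Consumers and Suppliers

The set $C$ is finite. Consumer $j$ has price-responsive demand $w_j:\mathbb R^n\to\mathbb R^n$, and scheduled supply is $s:\mathbb R^n\to\mathbb R^n$. These maps are $C^1$. The Jacobians $-\nabla w_j$ and $\nabla s$ are symmetric and positive semidefinite, as they are when agents maximize surplus. The scheduling error is

$$e_k=s(\lambda_k)-\sum_{j\notin C'}w_j(\lambda_k)-\sum_{j\in C'}w_j(\lambda_{\sigma_j(k)})-b_k .$$

A market is *linearized* if $s$ and all $w_j$ are affine. Prices are not capped.

**Definition 1.** A market has *compromised share at most* $\rho\in(0,1)$ if there are $M\succ0$, $L\ge1$ and $W_j\succeq0$ such that, for all $\lambda$,

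$$-\nabla w_j(\lambda)\preceq W_j\ \ (j\in C'),\qquad \sum_{j\in C'}W_j\preceq\rho M,$$

$$(1-\rho)M\preceq\nabla s(\lambda)-\sum_{j\notin C'}\nabla w_j(\lambda)\preceq LM .$$

In a linearized market we always take $W_j=-\nabla w_j$, $M=\nabla s-\sum_{j\in C}\nabla w_j$ and $L=1$. The condition then says that, in every direction, compromised consumers provide at most a fraction $\rho$ of the total price response. It holds if at most a fraction $\rho$ of each type of consumer is compromised.

### 3.2 Frames and Projection Constants

Vectors $u_1,\dots,u_N\in\mathbb R^n$ form a *Parseval frame* if $\sum_iu_iu_i^\top=I$. Let $r(u)$ be the largest eigenvalue of the matrix $G=(|\langle u_i,u_j\rangle|)_{i,j}$.

The *maximal projection constant* $\Pi_n$ is the supremum, over real Banach spaces and their $n$-dimensional subspaces, of the least norm of a projection onto the subspace. We use the following formula ([7]; see [8, Theorem 1.1]):

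$$\Pi_n=\sup\{r(u):u\text{ is a finite Parseval frame in }\mathbb R^n\}.\tag{1}$$

It is known that $\sqrt{2n/\pi}\le\Pi_n\le\sqrt n$ [9, 10], and that [8]

$$\Pi_1=1,\quad\Pi_2=\tfrac43,\quad\Pi_3=\tfrac{1+\sqrt5}{2},\quad\Pi_7=\tfrac52,\quad\Pi_{23}=\tfrac{14}3 .$$

## 4. The RTP Problem and Solutions

### 4.1 The RTP Problem

A *scheme* is any rule for choosing $\lambda_k$ from the past. It may be randomized, and it may know the market, the set $C'$ and the adversary's past actions. It is not told the baseline in advance.

**Definition 2.** A scheme *withstands* a class of attacks if the following hold almost surely, for every attack in the class and every eventually constant baseline.

- **(S1)** The prices are bounded.
- **(S2)** If every $\sigma_j$, $j\in C'$, is eventually constant, then $e_k\to0$.

A frozen meter merely adds constant load, so (S2) asks the scheme to clear a market that has stopped changing. Some such requirement is needed, since a fixed tariff satisfies (S1).

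We also use the stability notion of [1]. The loop is *bounded-input bounded-output (BIBO) stable* under an attack if every bounded baseline produces bounded prices, and hence bounded errors.

### 4.2 Price Stabilization

The vector form of the algorithm of [1] is

$$\lambda_{k+1}=\lambda_k-2\eta M^{-1}e_k .\tag{2}$$

It does not need to know $C'$. We call $\eta>0$ *admissible* if $\eta\le1/(2L)$, or if the market is linearized, $\rho<1/2$ and $\eta\le 1/(2(1-\rho))$. In both cases $0<\alpha\le1$.

**Proposition 1.** *With an admissible gain, algorithm (2) satisfies (S2).*

*Proof.* Once the baseline and the compromised meters are constant, (2) iterates a fixed map. In the coordinates $M^{1/2}\lambda$, its Jacobian is symmetric with spectrum in $[1-2\eta L,\,1-\alpha]\subset(-1,1)$. The map is therefore a contraction, so $\lambda_k$ converges and $e_k\to0$. ∎

We now normalize the loop. Fix a reference baseline $b^\circ$, equal to the final baseline if there is one. Since $s-\sum_{j\in C}w_j$ is strongly monotone, $b^\circ$ has a unique attack-free clearing price $\lambda^\circ$. Put

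$$x=M^{1/2}(\lambda-\lambda^\circ),\qquad\varepsilon_k=\frac{M^{-1/2}e_k}{1-\rho},\qquad\beta_k=\frac{M^{-1/2}(b_k-b^\circ)}{1-\rho}.$$

For $j\in C'$, put

$$g_j(x)=\rho^{-1}M^{-1/2}\big(w_j(\lambda^\circ)-w_j(\lambda)\big),\qquad A_j=\rho^{-1}M^{-1/2}W_jM^{-1/2}.$$

Then

$$\varepsilon_k=H(x_k)+\theta z_k-\beta_k,\qquad z_k=\sum_jg_j(x_{\sigma_j(k)}),\tag{3}$$

where $H$ collects the suppliers and the uncompromised consumers. We have $H(0)=g_j(0)=0$ and

$$I\preceq\nabla H\preceq\tfrac{L}{1-\rho}I,\qquad0\preceq\nabla g_j\preceq A_j,\qquad\sum_jA_j\preceq I .$$

In a linearized market, $H(x)=x+\theta A_*x$ with $A_*=I-\sum_{j\in C'}A_j\succeq0$. We move the second term into $z_k$, as a fictitious consumer with $\sigma_*(k)=k$. For linearized markets we may thus assume

$$H(x)=x,\qquad g_j(x)=A_jx,\qquad\sum_jA_j=I.\tag{4}$$

Algorithm (2) becomes

$$x_{k+1}=x_k-\alpha\varepsilon_k=F(x_k)-\alpha\theta z_k+\alpha\beta_k,\qquad F(x)=x-\alpha H(x).\tag{5}$$

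For an admissible gain, $F$ is $(1-\alpha)$-Lipschitz.

Two elementary facts will be used repeatedly. First, the block row $(A_j^{1/2})_j$ has norm at most one, so

$$\Big|\sum_jA_j^{1/2}\xi_j\Big|^2\le\sum_j|\xi_j|^2.\tag{6}$$

Second, the average of $\nabla g_j$ over a segment lies between $0$ and $A_j$. It therefore equals $A_j^{1/2}KA_j^{1/2}$ for some $0\preceq K\preceq I$. Hence

$$g_j(x)-g_j(y)=A_j^{1/2}\xi_j(x,y),\qquad|\xi_j(x,y)|^2\le(x-y)^\top A_j(x-y).\tag{7}$$

Since $\sum_j\operatorname{tr}A_j\le n$, these facts give, for any vectors $p_j,q_j$,

$$\Big|\sum_j\big(g_j(p_j)-g_j(q_j)\big)\Big|\le\sqrt n\,\max_j|p_j-q_j|.\tag{8}$$

## 5. Stale-Price Attacks on RTP

### 5.1 Attack Models and Impact Metrics

The adversary knows the market and the baseline. After seeing $\lambda_k$, she chooses $\sigma_j(k)\in\{0,\dots,k\}$ for each $j\in C'$. The *lag* is $k-\sigma_j(k)$. A meter applies the last message it accepted, which gives three nested classes.

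**Blocking attack:** $\sigma_j(k)\in\{\sigma_j(k-1),k\}$.

**Delay attack:** each $\sigma_j$ is nondecreasing.

**Replay attack:** the $\sigma_j$ are arbitrary.

**Definition 3.** The *threshold* $\rho_{\mathcal A}(n)$ of a class $\mathcal A$ is the supremum of all $\rho$ such that every linearized market with $n$ prices and share at most $\rho$ admits a scheme that withstands $\mathcal A$. The threshold $\rho^{\rm nl}_{\mathcal A}(n)$ is defined in the same way over all markets of Definition 1.

Let

$$r_n=\frac12+\frac1{2(2n-1)}\sum_{|d|<n}\sec\frac{\pi d}{2n-1}.$$

**Theorem 1.** *For every $n\ge1$:*

*(a)* $\rho_{\rm block}(n)=\dfrac12$.

*(b)* $\dfrac1{17+8\ln n}\le\rho^{\rm nl}_{\rm delay}(n)\le\rho_{\rm delay}(n)\le\dfrac1{1+r_n}\le\dfrac1{\frac32+\frac1\pi\ln(2n-1)}$.

*(c)* $\dfrac1{1+\sqrt n}\le\rho^{\rm nl}_{\rm replay}(n)\le\rho_{\rm replay}(n)=\dfrac1{1+\Pi_n}$.

*For shares strictly below each lower bound, algorithm (2) withstands the class in the corresponding markets, and is BIBO stable under every attack in the class with bounded lags. In (a) the gain is $\eta=1/(2(1-\rho))$. In (b) and (c) any admissible gain works.*

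The theorem follows from Propositions 3–7 below. Since every delay attack is a replay attack, it gives the following values for linearized markets.

| $n$ | Blocking | Delay | Replay |
|---|---|---|---|
| 1 | $1/2$ | $1/2$ | $1/2$ |
| 2 | $1/2$ | $3/7$ | $3/7$ |
| 3 | $1/2$ | at most $0.401$ | $(3-\sqrt5)/2\approx0.382$ |
| 7 | $1/2$ | at most $0.358$ | $2/7\approx0.286$ |
| 23 | $1/2$ | at most $0.314$ | $3/17\approx0.176$ |

### 5.2 Attacks Against Arbitrary Schemes

The *frame market* of a Parseval frame $u$ is the following linearized market. Supply is constant. Consumers of type $j$ have total slope $u_ju_j^\top$, and a fraction $\rho$ of each type is compromised. Thus $M=I$, and (4) holds with $A_j=u_ju_j^\top$ and no fictitious consumer. Any part of the uncompromised response could equally be assigned to the suppliers.

A *plan* specifies $\pi_j(p)\in\{0,\dots,p-1\}$ for each type $j$ and each phase $p\ge1$. Its *ideal trajectory* from $v$ is

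$$X_0=v,\qquad X_p=-\theta\sum_jA_jX_{\pi_j(p)}.\tag{9}$$

Here $X_p$ is the price that clears the market while the compromised meters of type $j$ are frozen at $X_{\pi_j(p)}$. The next result shows that every scheme can be led along such a trajectory.

**Proposition 2.** *Suppose that, in a frame market, the ideal trajectory of a plan is unbounded for all $v$ outside a proper subspace. Then no scheme withstands replay attacks in that market. If every $\pi_j$ is nondecreasing, no scheme withstands delay attacks. If $\pi_j(p)=p-1$ for all $j,p$, no scheme withstands blocking attacks.*

*Proof.* Take a constant baseline $b^\circ$, so that $\beta_k=0$. The price $\lambda_0$ is chosen without knowledge of $b^\circ$, and $b^\circ\mapsto\lambda^\circ$ is an affine bijection. By Fubini's theorem, for almost every $b^\circ$ the vector $x_0$ lies outside the exceptional subspace almost surely. Fix such a baseline. The rest of the argument applies to each sample path.

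The adversary defines times $0=t_0<t_1<\cdots$ and records $Y_p=x_{t_p}$. Phase $p$ consists of the periods $t_{p-1}\le k<t_p$. During it she sets $\sigma_j(k)=t_{\pi_j(p)}$. She picks a tolerance $\delta_p>0$ and lets $t_p$ be the first $k>t_{p-1}$ with

$$\Big|x_k+\theta\sum_jA_jY_{\pi_j(p)}\Big|\le\delta_p .$$

This attack lies in the stated class. If a phase never ends, the meters are frozen and $|\varepsilon_k|>\delta_p$ for all large $k$, so (S2) fails. Otherwise $Y$ satisfies (9), with an error of at most $\delta_p$ in step $p$.

It remains to choose the tolerances. Call a history $(Y_0,\dots,Y_p)$ *explosive* if its exact continuation by (9) is unbounded. The non-explosive histories of a given length form a linear subspace, so the explosive ones form an open set. The history $(x_0)$ is explosive.

Given an explosive history and a number $R$, the exact continuation reaches, at some later phase $p'$, an explosive history whose last entry has norm greater than $R$. Both properties are open, and the history depends continuously on the finitely many errors. Small enough tolerances up to phase $p'$ therefore preserve both. Repeating this for $R=1,2,\dots$ makes $Y$ unbounded, so (S1) fails. ∎

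### 5.3 Impact of Blocking Attack

**Proposition 3.** *In a linearized market with share at most $\rho<1/2$, algorithm (2) with $\eta=1/(2(1-\rho))$ withstands blocking attacks, and is BIBO stable under those with bounded lags. If $\rho>1/2$, no scheme withstands blocking attacks in any frame market.*

*Proof.* Here $\alpha=1$, so $x_{k+1}=\beta_k-\theta z_k$. Write $p_{j,k}=x_{\sigma_j(k)}$ and

$$Q_k=\sum_jp_{j,k}^\top A_jp_{j,k}+\theta|z_k|^2 .$$

Suppose $\beta_k=0$. Let $\Delta_j=p_{j,k+1}-p_{j,k}$ and $D_k=\sum_j\Delta_j^\top A_j\Delta_j$. Either $\Delta_j=0$ or $p_{j,k+1}=-\theta z_k$. In both cases the $j$th term of $Q$ changes by $-2\theta z_k^\top A_j\Delta_j-\Delta_j^\top A_j\Delta_j$. Since $z_{k+1}-z_k=\sum_jA_j\Delta_j$, inequality (6) gives

$$Q_{k+1}-Q_k=\theta|z_{k+1}-z_k|^2-D_k\le-(1-\theta)D_k .$$

As $\theta<1$ and $|x_{k+1}|^2\le\theta Q_k$, (S1) follows. Proposition 1 gives (S2).

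Now let the lags be at most $\tau$, and first take $\beta=0$. Every meter is refreshed in one of the periods $k+1,\dots,k+\tau+1$. If $Q_{k+\tau+1}=Q_k$, then all $A_j\Delta_j$ vanish in this window. So $z$ is constant there, and $A_jp_{j,k}=-\theta A_jz_k$ for every $j$. Summing over $j$ gives $z_k=0$, and then $Q_k=0$.

The form $Q$ is positive definite in the state $(A_j^{1/2}p_{j,k})_j$. This state evolves linearly, and a window admits finitely many refresh patterns. By compactness, $Q$ contracts by a uniform factor over every window. The system is thus uniformly exponentially stable, and hence BIBO stable.

For $\rho>1/2$, the plan $\pi_j(p)=p-1$ gives $X_p=(-\theta)^pv$ with $\theta>1$. Apply Proposition 2. ∎

### 5.4 Impact of Replay Attack

**Proposition 4.** *Let the share be at most $\rho$, where either $\rho<1/(1+\sqrt n)$, or the market is linearized and $\rho<1/(1+\Pi_n)$. With an admissible gain, algorithm (2) withstands replay attacks and is BIBO stable under all of them.*

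*Proof.* We find a norm and a constant $\kappa$ with $\theta\kappa<1$ such that

$$\|z_k\|\le\kappa\max_{l\le k}\|x_l\|,\qquad\|F(x)\|\le(1-\alpha)\|x\|.$$

In the first case, the Euclidean norm and $\kappa=\sqrt n$ work by (8).

In the second case, use (4) and split each $A_j$ into rank-one terms, each inheriting $\sigma_j$. This gives a Parseval frame $u$ with $z_k=\sum_iu_i\langle u_i,x_{\sigma_i(k)}\rangle$. Joining the Perron vectors of the irreducible blocks of $G$ gives a positive vector $t$ with $Gt\le r(u)t$. Put

$$\|x\|=\max_i|\langle u_i,x\rangle|/t_i .$$

Then $|\langle u_i,z_k\rangle|\le(Gt)_i\max_{l\le k}\|x_l\|$, and $F(x)=(1-\alpha)x$. So $\kappa=r(u)$ works, since $r(u)\le\Pi_n$ by (1).

In both cases, induction in (5) yields

$$\sup_k\|x_k\|\le\max\Big\{\|x_0\|,\ \frac{\sup_k\|\beta_k\|}{1-\theta\kappa}\Big\}.$$

This proves (S1) and BIBO stability. Proposition 1 gives (S2). ∎

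**Proposition 5.** *If $\rho>1/(1+r(u))$, no scheme withstands replay attacks in the frame market of $u$. Such a frame exists whenever $\rho>1/(1+\Pi_n)$.*

*Proof.* The plan keeps a high and a low record for each type. Phase 1 gives $X_1=-\theta v$. For each $j$, label $X_0$ and $X_1$ as $X_{0,j,+}$ and $X_{0,j,-}$, in the order that makes

$$D_{0,j}:=\langle u_j,X_{0,j,+}-X_{0,j,-}\rangle=(1+\theta)|\langle u_j,v\rangle| .$$

Round $m\ge1$ consists of the $2N$ phases $(m,i,\pm)$, in a fixed order. Let $s_{ij}$ be the sign of $\langle u_i,u_j\rangle$, taken to be $+$ at zero. In phase $(m,i,\pm)$, type $j$ is shown $X_{m-1,j,\mp s_{ij}}$. By (9),

$$D_{m,i}:=\langle u_i,X_{m,i,+}-X_{m,i,-}\rangle=\theta\sum_j|\langle u_i,u_j\rangle|\,D_{m-1,j}.$$

Let $t\ge0$ be an eigenvector of $G$ for $r(u)$. Then $t^\top D_m=(\theta r(u))^m\,t^\top D_0$, and $\theta r(u)>1$. Choose $j$ with $t_j>0$, which forces $u_j\neq0$. The ideal trajectory grows exponentially whenever $\langle u_j,v\rangle\ne0$, so Proposition 2 applies. The last assertion follows from (1). ∎

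**Remark 1.** The proof of Proposition 4 gives a test for a particular linearized market: it suffices that $\theta\,r(u)<1$ for that market's frame. For frame markets the resulting threshold is exact. If the $A_j$ commute, one can split them along a common eigenbasis, which gives $r(u)=1$. The loss below one half thus comes from consumers who shift load in different ways.

### 5.5 Impact of Delay Attack

The attack of Proposition 5 moves each meter back and forth between two old prices. In-order delivery forbids this, because a meter cannot see more oscillations than the true prices contain. To exploit that fact, we measure a trajectory by both the size and the number of its oscillations.

For a sequence $f$ in $\mathbb R^n$, defined on a finite integer interval $J$, let

$$a_i(f)=\frac1i\max\sum_{l=1}^i|f(t_l)-f(s_l)|,$$

where the maximum is over $s_1\le t_1\le s_2\le\dots\le t_i$ in $J$. Define

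$$\Psi_J(f)=\sum_{i\ge1}\big(\sqrt i-\sqrt{i-1}\big)\,a_i(f).$$

This is a seminorm, and it increases with $J$. It is at least the diameter $a_1(f)$ of the range of $f$. Composing $f$ with a $c$-Lipschitz map multiplies it by at most $c$.

If $a_i(f)\le\phi(i)$ for a nonincreasing function $\phi$ on $(0,\infty)$, then

$$\Psi_J(f)\le\int_0^\infty\frac{\phi(t)}{2\sqrt t}\,dt.\tag{10}$$

In particular, if $f$ has diameter at most $B$ and at most $m$ jumps, the choice $\phi(t)=B\min\{1,m/t\}$ gives

$$\Psi_J(f)\le2B\sqrt m.\tag{11}$$

**Lemma 1.** *Let $g_j$ and $A_j$ be as in Section 4.2. Let $\sigma_j:J'\to J$ be nondecreasing maps between finite integer intervals, and let $z(k)=\sum_jg_j(f(\sigma_j(k)))$. Then*

$$\Psi_{J'}(z)\le\Gamma_n\Psi_J(f),\qquad\Gamma_n=16+8\ln n .$$

The proof is in the Appendix. The constant does not depend on the number of consumers, the lags, or the lengths of the intervals.

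**Proposition 6.** *Consider any market, possibly nonlinear, with share at most $\rho<1/(17+8\ln n)$, and algorithm (2) with an admissible gain. Under every delay attack:*

*(i) If the baseline is eventually constant, the prices converge and $e_k\to0$. If also every $\sigma_j(k)\to\infty$, the limit is $\lambda^\circ$.*

*(ii) If the lags are bounded, the loop is BIBO stable.*

*Proof.* We have $\theta\Gamma_n<1$, so $q=1-\alpha+\alpha\theta\Gamma_n<1$. Let $0\le a'<a\le K$, and suppose every $\sigma_j$ maps $[a-1,K-1]$ into $[a',K]$. By (5) and Lemma 1,

$$\Psi_{[a,K]}(x)\le q\,\Psi_{[a',K]}(x)+\alpha\,\Psi_{[a-1,K-1]}(\beta).\tag{12}$$

Replacing $x_0$ by $x_1$ changes $x$ by a sequence with one jump, of size $\alpha|\varepsilon_0|$. By (11), $\Psi_{[0,K]}(x)\le\Psi_{[1,K]}(x)+2\alpha|\varepsilon_0|$. Together with (12) for $a=1$ and $a'=0$, this gives

$$\Psi_{[0,K]}(x)\le\frac{2|\varepsilon_0|+\Psi_{[0,K]}(\beta)}{1-\theta\Gamma_n}.\tag{13}$$

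(i) The sequence $\beta$ has finitely many jumps, so the right side of (13) is bounded in $K$. Suppose $x$ is not Cauchy. Then for some $\delta>0$ and every $m$, it has $m$ non-overlapping increments larger than $\delta$. This gives $\Psi_{[0,K]}(x)\ge\delta\sqrt m$ for large $K$, a contradiction.

So $x_k$ converges, and $\varepsilon_k=(x_k-x_{k+1})/\alpha\to0$. If all $\sigma_j(k)\to\infty$, the limit is a zero of $E=H+\theta\sum_jg_j$. Since $\langle E(x),x\rangle\ge|x|^2$, the limit is $0$.

(ii) Let all lags be less than an integer $T\ge1$, and let $\beta$ have diameter at most $B$. Fix $K\ge1$. For $m\ge1$, put

$$\psi_m=\Psi_{[\max\{K-mT,0\},K]}(x).$$

If $K>mT$, then (11) and (12) give $\psi_m\le q\psi_{m+1}+2B\sqrt{mT}$. Otherwise (11) and (13) give $\psi_m\le(2|\varepsilon_0|+2B\sqrt{mT})/(1-\theta\Gamma_n)$. Hence

$$\psi_1\le\sum_{m\ge1}q^{m-1}\,\frac{2|\varepsilon_0|+2B\sqrt{mT}}{1-\theta\Gamma_n}<\infty,$$

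uniformly in $K$. Prices at most $T$ periods apart therefore differ by a bounded amount.

It follows that $\varepsilon_k$ is bounded. By (8), so is $z_k-\sum_jg_j(x_k)$. Then $E(x_k)$ is bounded by (3), and $|x_k|\le|E(x_k)|$. ∎

The logarithm cannot be removed. The attack that shows this refreshes the types in round-robin order, always with the same latency.

**Proposition 7.** *If $\rho>1/(1+r_n)$, there is a frame market with $2n-1$ types in which no scheme withstands delay attacks. Moreover, $r_n\ge\frac12+\frac1\pi\ln(2n-1)$.*

*Proof.* **The market.** Let $N=2n-1$ and

$$\gamma(d)=\frac1N\sum_{m=0}^{n-1}e^{\mathrm i\pi(4m+1)d/N}.$$

Since $N$ is odd, the $n$ vectors $N^{-1/2}(e^{\mathrm i\pi(4m+1)p/N})_{p=0}^{N-1}$ are orthonormal. So $(\gamma(p-q))_{p,q=0}^{N-1}$ is an orthogonal projection of rank $n$. We have $\gamma(0)=n/N$. For $0<|d|<N$, summing the geometric series gives

$$\gamma(d)=\frac{(-1)^d\sin(2\pi nd/N)}{N\sin(2\pi d/N)}=\frac1{2N\cos(\pi d/N)}.$$

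The projection is real, so it is the Gram matrix of a Parseval frame $u_0,\dots,u_{N-1}$ in $\mathbb R^n$. Extend the frame by $u_{p+N}=-u_p$. As $\gamma(d+N)=-\gamma(d)$, we have $\langle u_p,u_q\rangle=\gamma(p-q)$ for all integers $p,q$.

The numbers $\gamma(d)$ with $|d|<n$ are positive and sum to $r_n$. Using $\cos(\pi d/N)\le\pi(N-2d)/(2N)$ for $1\le d<n$,

$$r_n\ge\frac12+\frac2\pi\sum_{m=1}^{n-1}\frac1{2m-1}\ge\frac12+\frac1\pi\ln(2n-1).$$

**The plan.** Let $\pi_j(p)=\max\{q,0\}$, where $q$ is the unique integer in $[p-3n+2,\,p-n]$ with $q\equiv j\pmod N$. Each $\pi_j$ is nondecreasing. With $X_q=v$ for $q\le0$, equation (9) reads

$$X_p=-\theta\sum_{d=n}^{3n-2}u_{p-d}\langle u_{p-d},X_{p-d}\rangle\qquad(p\ge1).$$

Put $y_p=\langle u_p,X_p-v\rangle$, which vanishes for $p\le0$. The frame identity gives

$$y_p=\theta\sum_{d=n}^{3n-2}c_d\,y_{p-d}-(1+\theta)\langle u_p,v\rangle\qquad(p\ge1),\tag{14}$$

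where $c_d=-\gamma(d)=\gamma(d-N)>0$ and $\sum_dc_d=r_n$.

**Growth.** Since $\theta r_n>1$, there is $\nu\in(0,1)$ with $\theta\sum_dc_d\nu^d=1$. Let $a=\sum_{p\ge1}\nu^pu_p$. Shift invariance of the Gram matrix gives $|a-\nu u_1|=\nu|a|$. Since $u_1\ne0$, this forces $a\ne0$.

If $\sum_p|y_p|\nu^p<\infty$, multiplying (14) by $\nu^p$ and summing gives $\langle a,v\rangle=0$. So for every $v\notin a^\perp$,

$$\limsup_p|y_p|^{1/p}\ge1/\nu>1 .$$

Proposition 2 completes the proof. ∎

## 6. Discussions

### 6.1 Constant Lags

Consider a linearized market with $\rho<1/2$, an admissible gain, and constant lags $\tau_j$ that may differ between meters. A nonzero pole $\zeta$ of (5), with unit mode vector $v\in\mathbb C^n$, satisfies

$$\zeta-(1-\alpha)=-\alpha\theta\sum_j(v^*A_jv)\,\zeta^{-\tau_j}.$$

If $|\zeta|\ge1$, the left side has modulus at least $\alpha$, while the right side has modulus at most $\alpha\theta<\alpha$. So all poles lie inside the unit circle.

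The guarantee of [1] below one half therefore survives in every dimension for constant lags. As an estimate of the worst-case replay threshold, it is too high by a factor of order $\sqrt n$.

### 6.2 Periodic Attacks with Bounded Lags

The adversary of Proposition 2 is adaptive and may have to wait a long time. Against algorithm (2), a fixed schedule is enough.

**Proposition 8.** *In the frame markets of Propositions 3, 5 and 7, let $\rho$ exceed the respective bound, and let $\eta\in(0,1)$. There is an attack of the respective class, fixed in advance and with eventually periodic bounded lags, under which algorithm (2) is not BIBO stable.*

*Proof.* Use the same plan, with every phase lasting $K$ periods. When $\beta=0$, the records $Y_p=x_{pK}$ satisfy

$$Y_p=\mu Y_{p-1}-(1-\mu)\theta\sum_jA_jY_{\pi_j(p)},\qquad\mu=(1-\alpha)^K .$$

In each of the three plans, $p-\pi_j(p)$ is bounded and eventually periodic. One period of the plan thus acts on a finite window of records by a matrix that is continuous in $\mu$. At $\mu=0$ this matrix has spectral radius greater than one, because the ideal trajectory grows exponentially. Since $|1-\alpha|<1$, the same holds for large $K$.

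By (5), a suitable baseline over a finite initial interval produces any desired window of records. Hence some eventually constant baseline yields unbounded prices. ∎

**Example.** For $n=2$, the market of Proposition 7 has three types, whose directions are $60^\circ$ apart. Take $\rho=0.45$ and $\eta=10/11$, so that $\alpha=1$ and $K=1$ suffices. By Section 6.1, every assignment of constant lags is stable.

Now let each type's lag cycle through $1,2,3$, with the types staggered as in Proposition 7. Here $(c_2,c_3,c_4)=(\frac13,\frac23,\frac13)$, so $\nu^2(1+\nu)^2=11/3$ and $1/\nu\approx1.03$. The loop has a mode that doubles about every 24 periods. Yet every message is authentic, arrives in order, and is at most three periods old.

## 7. Conclusion

With several prices, the share of the market that may safely receive stale prices depends on how messages are protected. In worst-case linearized markets, a trusted clock preserves the threshold $1/2$, sequence numbers give $\Theta(1/\log n)$, and signatures alone give exactly $1/(1+\Pi_n)$. No scheme that clears a frozen market does better. The last two orders persist in nonlinear markets with bounded slopes.

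### 7.1 Limitations and Future Work

For $n\ge3$, the delay threshold is determined only up to a constant factor. Our logarithmic guarantee overtakes the replay guarantee only when $n$ is of order $10^4$, so the exact value of sequence numbers for small tariffs remains open. It is natural to ask whether $\rho_{\rm delay}(n)\sim\pi/\ln n$.

The blocking threshold is proved only for linearized markets. The impossibility results for arbitrary schemes use unbounded lags and requirement (S2), so they do not cover an operator who accepts a lasting imbalance. All thresholds are worst cases over markets, and a particular market may tolerate more (Remark 1). Price caps, network constraints, and storage across pricing periods are not modeled.

## References

[1] R. Tan, V. Badrinath Krishna, D. K. Y. Yau, and Z. Kalbarczyk. Impact of integrity attacks on real-time pricing in smart grids. In *ACM CCS*, 2013. arXiv:1602.02860.

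[2] M. Roozbehani, M. A. Dahleh, and S. K. Mitter. Volatility of power grids under real-time pricing. *IEEE Trans. Power Syst.*, 27(4), 2012.

[3] J. Giraldo, A. Cárdenas, and N. Quijano. Attenuating the impact of integrity attacks on real-time pricing in smart grids. arXiv:1410.5111, 2014.

[4] F. Stoll, B. Pottkamp, H. Lorenz, S. Kale, J. Rövekamp, and J. Gerlach. Delay attacks on the German smart metering infrastructure: A security analysis of CLS channel timing constraints. arXiv:2608.03751, 2026.

[5] D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra Appl.*, 2, 1969.

[6] H. R. Feyzmahdavian and M. Johansson. Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees. arXiv:2109.04522, 2021.

[7] B. L. Chalmers and G. Lewicki. Three-dimensional subspace of $l_\infty^{(5)}$ with maximal projection constant. *J. Funct. Anal.*, 257(2), 2009.

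[8] B. Deręgowska and B. Lewandowska. A simple proof of the Grünbaum conjecture. *J. Funct. Anal.*, 285(2), 2023. arXiv:2206.09454.

[9] M. I. Kadets and M. G. Snobar. Certain functionals on the Minkowski compactum. *Mat. Zametki*, 10, 1971.

[10] D. Rutovitz. Some parameters associated with finite-dimensional Banach spaces. *J. London Math. Soc.*, 40, 1965.

[11] J. Bergh and J. Peetre. On the spaces $V_p$ $(0<p\le\infty)$. *Boll. Un. Mat. Ital.*, 10, 1974.

[12] G. Pisier and Q. Xu. Random series in the real interpolation spaces between the spaces $v_p$. In *Lecture Notes in Math.* 1267, Springer, 1987.

[13] M. Hadac, S. Herr, and H. Koch. Well-posedness and scattering for the KP-II equation in a critical space. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 26, 2009.

[14] B. S. Kashin and A. A. Saakyan. *Orthogonal Series*. American Mathematical Society, 1989.

## Appendix: Proof of Lemma 1

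A sequence *jumps* at $k$ if its values at $k-1$ and $k$ differ.

**Step 1: Separate the scales of $f$.** Choose $\delta_0>0$ smaller than every jump of $f$, and let $\delta_\ell=2^\ell\delta_0$. Put $f_0=f$. Let $f_{\ell+1}$ agree with $f$ at the first point of $J$, and at later points set

$$f_{\ell+1}(k)=\begin{cases}f_\ell(k)&\text{if }|f_\ell(k)-f_{\ell+1}(k-1)|>\delta_{\ell+1},\\ f_{\ell+1}(k-1)&\text{otherwise.}\end{cases}$$

Then $|f_\ell-f_{\ell+1}|\le\delta_{\ell+1}$ everywhere. Consequently $f_{\ell+1}$ can jump only where $f_\ell$ jumps. By induction, $f_\ell$ equals $f$ at the first point of $J$ and at each of its own jumps.

Let $m_\ell$ be the number of jumps of $f_\ell$. These jumps are increments of $f$ over non-overlapping intervals, and each is larger than $\delta_\ell$. Thus $a_i(f)>\delta_\ell$ for all $i\le m_\ell$, and $f_\ell$ is constant for large $\ell$. The $\delta_\ell$ that are smaller than $a_i(f)$ sum to at most $2a_i(f)$. Therefore

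$$\sum_\ell\delta_\ell\sqrt{m_\ell}=\sum_{i\ge1}\big(\sqrt i-\sqrt{i-1}\big)\sum_{\ell:\,m_\ell\ge i}\delta_\ell\le2\Psi_J(f).\tag{15}$$

By telescoping and (7), $z$ is a constant plus the finite sum $\sum_\ell z^{(\ell)}$, where

$$z^{(\ell)}(k)=\sum_jA_j^{1/2}\zeta_j^{(\ell)}(\sigma_j(k)),\qquad\zeta^{(\ell)}_j(t)=\xi_j\big(f_\ell(t),f_{\ell+1}(t)\big).$$

**Step 2: Bound one scale in three ways.** Fix $\ell$, and write $m=m_\ell$, $\delta=\delta_{\ell+1}$ and $\zeta_j=\zeta_j^{(\ell)}$. If $m=0$ then $z^{(\ell)}=0$, so assume $m\ge1$.

The jumps of $f_\ell$ cut $J$ into blocks $0,1,\dots,m$. On block $b$, the sequence $\zeta_j$ has a constant value $\zeta_{j,b}$, and $\zeta_{j,0}=0$. The difference $f_\ell-f_{\ell+1}$ on a block has norm at most $\delta$ and is the same for all $j$. So (7) and $\sum_jA_j\preceq I$ give

$$|\zeta_{j,b}|^2\le\delta^2\operatorname{tr}A_j,\qquad\sum_j|\zeta_{j,b}|^2\le\delta^2.\tag{16}$$

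By (6) and the first inequality in (16), $|z^{(\ell)}(k)|\le\delta\sqrt n$ for all $k$. Hence

$$a_i(z^{(\ell)})\le2\delta\sqrt n.\tag{17}$$

Next take $s_1\le t_1\le\dots\le s_i\le t_i$ in $J'$, and let

$$\Delta_{j,l}=\zeta_j(\sigma_j(t_l))-\zeta_j(\sigma_j(s_l)).$$

Fix $j$, and discard those $l$ for which $\sigma_j(s_l)$ and $\sigma_j(t_l)$ lie in the same block, since they contribute zero. Because $\sigma_j$ is nondecreasing, the remaining points $\sigma_j(s_l)$ lie in distinct blocks, and so do the remaining points $\sigma_j(t_l)$. This is the only place where in-order delivery is used. It follows that

$$\sum_l|\Delta_{j,l}|^2\le4\sum_b|\zeta_{j,b}|^2,\qquad\sum_l|\Delta_{j,l}|\le2\sum_b|\zeta_{j,b}| .$$

The first of these, with (6) and (16), gives $\sum_l|z^{(\ell)}(t_l)-z^{(\ell)}(s_l)|^2\le4m\delta^2$. By Cauchy–Schwarz,

$$a_i(z^{(\ell)})\le2\delta\sqrt{m/i}.\tag{18}$$

The second, with Cauchy–Schwarz in $j$ and (16), gives

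$$a_i(z^{(\ell)})\le\frac2i\sum_{b=1}^m\sum_j(\operatorname{tr}A_j)^{1/2}|\zeta_{j,b}|\le\frac{2\delta m\sqrt n}{i}.\tag{19}$$

**Step 3: Sum the scales.** Apply (10) to the minimum of (17), (18) and (19):

$$\Psi_{J'}(z^{(\ell)})\le\delta\left(\int_0^{m/n}\frac{\sqrt n}{\sqrt t}\,dt+\int_{m/n}^{mn}\frac{\sqrt m}{t}\,dt+\int_{mn}^\infty\frac{m\sqrt n}{t^{3/2}}\,dt\right)=\delta\sqrt m\,(4+2\ln n).$$

Since $\delta=2\delta_\ell$, the triangle inequality and (15) give

$$\Psi_{J'}(z)\le(8+4\ln n)\sum_\ell\delta_\ell\sqrt{m_\ell}\le(16+8\ln n)\,\Psi_J(f).\qquad∎$$
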